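\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\textbf{Every test in logistic regression with normal covariates has a robust version}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, in logistic regression with normal covariates, any test of any hypothesis can be made robust at no asymptotic cost. Given a test based on $n$ observations, there is a test based on $(1+o(1))n$ observations which has the same level and power function, uniformly in the parameters, even after an adversary has inspected the data and replaced $o(\sqrt{n}/\log n)$ of them. When the covariates are normal within each response class, the result is a finite sample bound which depends neither on the number of covariates nor on the regression coefficients. The same bound holds for every statistic of a multivariate normal sample. When the covariates are marginally normal, the result holds for $o(n/\log n)$ covariates and bounded signal strength. The number of outliers is the largest possible up to the logarithmic factor. The proofs rest on a concentration inequality: once a statistic is averaged over random projections of the sample, no small set of observations can influence it.
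\end{abstract}

\section{Introduction\label{sec1}}

Let $Y$ be a binary response and let $X\in\R^{k+1}$ consist of the constant $1$ followed by $k$ random covariates. The logistic regression model is
\begin{equation}
\Pr(Y=1\mid X)=\pi(X^{T}\beta),\qquad \pi(s)=\frac{e^{s}}{1+e^{s}},\label{logit}
\end{equation}
and we observe independent copies of $(X,Y)$. There are two classical ways of taking the covariates to be normal.
\begin{enumerate}
\item[(I)] $\Pr(Y=1)\in[\kappa,1-\kappa]$ and, given $Y=y$, the covariates are $\Nor_{k}(\mu_{y},\Sigma)$. Then (\ref{logit}) holds with slope $\Sigma^{-1}(\mu_{1}-\mu_{0})$.
\item[(II)] The covariates are $\Nor_{k}(\mu,\Sigma)$, and (\ref{logit}) holds with $E(X^{T}\beta)^{2}\leq B^{2}$.
\end{enumerate}
Here $\kappa>0$ and $B$ are fixed and $\Sigma$ is positive definite. All other parameters are unknown and are collected in $\theta$. The usual hypothesis of interest is
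\begin{equation}
H_{0}:M^{T}\beta=m_{0},\label{lin}
\end{equation}
with $M$ a $(k+1)\times r$ matrix of rank $r$, but any hypothesis about $\theta$ is allowed below.

A few outliers can decide the outcome of the classical tests of (\ref{lin}). Basu et al.\ (2016) proposed Wald-type tests based on the minimum density power divergence estimator, with the aim of keeping both level and power stable when a proportion of order $n^{-1/2}$ of the data is contaminated. They work with fixed $k$ and a fixed contamination point. Their bounds are not uniform in that point, since for $k\geq2$ the influence function is unbounded along the hyperplanes on which $x^{T}\beta$ is constant; compare Croux and Haesbroeck (2003). They close by asking that robustness be a default property of statistical methods. Our interest is in whether this is possible: can an \emph{arbitrary} test be protected against arbitrary outliers without changing its level or power?

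Earlier answers concern particular tests. For simple hypotheses and in fixed dimension there is a well developed theory; see Huber (1965), Rieder (1978), Heritier and Ronchetti (1994), Cantoni and Ronchetti (2001) and Bianco and Mart\'{\i}nez (2009). In high dimension, problems have been solved one at a time, up to constant or logarithmic factors in the sample size. Narayanan (2022) and Canonne et al.\ (2023) treat the hypothesis that a normal mean is zero, and George and Canonne (2022), Li and Neykov (2023) and Diakonikolas et al.\ (2024) treat sparsity, convex constraints and unknown covariance. The general methods are expensive. Taking a vote among disjoint subsamples (Nissim et al., 2007) multiplies the sample size by the number of outliers. The methods of Fang et al.\ (2022), Linder et al.\ (2025) and Steinke and Steinke (2025) avoid this loss only if the statistic is accurate on a very large family of subsamples simultaneously. A test with prescribed level and intermediate power has no such property in general.

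We call $\wt{D}$ an \emph{$m$-contamination} of a sample $D$ if it differs from $D$ in at most $m$ observations. Which observations are changed, and their new covariates and responses, may depend on all of $D$ and on $\theta$. We prove that in model (I), for every test $\varphi$ based on $n$ observations and every $n<N\leq2n$, there is an explicit test $\psi$ based on $N$ observations such that
\begin{equation}
\left\vert E_{\theta}\psi(\wt{D})-E_{\theta}\varphi\right\vert \leq C_{\kappa}\frac{m\log N}{\sqrt{N-n}}\label{main}
\end{equation}
for all $k$, all $\theta$ and all $m$-contaminations (Theorem \ref{thmI}). Here $E_{\theta}\varphi$ is the rejection probability of $\varphi$ on clean data. The bound also holds for samples from $\Nor_{k}(\mu,\Sigma)$, so it covers every testing problem about normal means, covariances, graphical models or linear regressions with normal design. In model (II) the left side of (\ref{main}) tends uniformly to zero with $N/n\rightarrow1$, provided that $k=o(n/\log n)$ and $m=o(\sqrt{n}/\log n)$ (Theorem \ref{thmII}). Neither statement holds for $m=\varepsilon\sqrt{n}$ (Theorem \ref{thmlow}). Our tests are not claimed to be computable in polynomial time.

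Section \ref{sec2} contains the concentration inequality. In Section \ref{sec3} we define the robust version of a test and prove (\ref{main}). Section \ref{sec4} deals with model (II), with a Wald-type test of (\ref{lin}) and with the lower bound. Section \ref{sec5} lists what remains open.

\section{Random projections of the sample\label{sec2}}

A test is a Borel function with values in $[0,1]$. A sample is stored as a matrix $D$ with one row for each observation. The letters $c$ and $C$ denote positive constants, which are absolute in this section.

\begin{definition}
Let $d<N$ and let $S\subset\{1,\ldots,N\}$ have at most $d$ elements. Let $O_{S}$ be uniformly distributed among the $(N-d)\times N$ matrices whose rows are orthonormal and whose columns with index in $S$ vanish, and put $O=O_{\emptyset}$. We call $O_{S}D$ a sketch of $D$. For a test $\chi$ of the sketch we write
\[
h_{S}(\chi,D)=E\left[\chi(O_{S}D)\mid D\right].
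\]
\end{definition}

The function $h_{S}$ does not depend on the observations in $S$. For a unit vector $u$, the variable $1-|Ou|^{2}$ has the beta distribution with parameters $d/2$ and $(N-d)/2$. By polarization, for fixed vectors $u$ and $v$,
\begin{equation}
E\,u^{T}O^{T}Ov=\frac{N-d}{N}\,u^{T}v,\qquad \Var(u^{T}O^{T}Ov)\leq\frac{Cd\,|u|^{2}|v|^{2}}{N^{2}}.\label{var}
\end{equation}

We are going to show that $h_{S}$ is close to $h_{\emptyset}$ for all small $S$ at once, with no assumption on $\chi$. The first two lemmas combine hypercontractivity with a chain of nested random subspaces. This strategy comes from Klartag and Regev (2011), who used it for functions on the sphere; we need it for functions of a subspace.

\begin{lemma}
\label{lem1}Let $g_{1},\ldots,g_{l}$ be independent standard normal vectors in $\R^{N}$. Suppose that $F(g_{1},\ldots,g_{l})\in[0,1]$ is unchanged when each $g_{i}$ is replaced by $\sum_{j}R_{ij}g_{j}$, for every orthogonal $l\times l$ matrix $R$. Then $u(g_{1})=E[F\mid g_{1}]-EF$ satisfies
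\[
\Pr(|u(g_{1})|>t)\leq2e\exp(-ct\sqrt{l}),\qquad t>0.
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $A=\{u>t\}$, with $t\leq1$ and $\Pr(A)>0$. Put $w=1_{A}/\Pr(A)$ and $p=\max\{1,-\log\Pr(A)\}$. By the invariance of $F$, for every unit vector $a\in\R^{l}$,
\[
t\leq E[(F-EF)w(g_{1})]=E\Big[(F-EF)\,w\Big(\sum\nolimits_{i}a_{i}g_{i}\Big)\Big].
\]
Let $\overline{w}$ be the average of $w(\sum_{i}a_{i}g_{i})$ over the unit sphere. Averaging the last display and using the Cauchy--Schwarz inequality gives
\[
t^{2}\leq\Var(\overline{w})=EK(\rho)-1.
\]
Here $\rho$ is the inner product of two independent uniform unit vectors of $\R^{l}$, and
\[
K(x)=E\big[w(g_{1})\,w\big(xg_{1}+\sqrt{1-x^{2}}\,g'\big)\big],
\]
with $g'$ an independent copy of $g_{1}$. The Hermite expansion of $w$ gives $K(x)=1+\sum_{j\geq1}K_{j}x^{j}$ with $K_{j}\geq0$. The hypercontractive inequality (Nelson, 1973) gives $K(x)\leq\Vert w\Vert_{1+x}^{2}\leq e^{2px}$ for $0\leq x\leq1$.

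Since $\rho$ is symmetric, only the even powers contribute to $EK(\rho)$. The sum of the terms $K_{j}x^{j}$ with even $j\geq2$ is at most $(px)^{2}K(1/p)\leq e^{2}(px)^{2}$ if $|x|\leq1/p$, and at most $e^{2p|x|}$ otherwise. In both cases it is at most $e^{2}(px)^{2}e^{2p|x|}$. As $E\rho^{4}\leq3/l^{2}$ and $Ee^{\lambda\rho}\leq e^{\lambda^{2}/(2l)}$, we obtain
\[
t^{2}\leq\frac{Cp^{2}}{l}\,e^{4p^{2}/l}.
\]
If $p\leq\sqrt{l}$, this yields $p\geq ct\sqrt{l}$. If $p>\sqrt{l}$, the same conclusion holds because $t\leq1$. Finally, $\Pr(A)\leq e^{1-p}$.
\end{proof}

\begin{lemma}
\label{lem2}Let $f$ be a Borel function from the $d$-dimensional subspaces of $\R^{N}$ to $[0,1]$. For a subspace $U$ of dimension $j\leq d/2$, let $u(U)$ be the mean of $f$ over the subspaces containing $U$, minus the mean of $f$ over all subspaces. If $U$ is uniformly distributed, then
\[
E\exp\big(c\sqrt{d}\,|u(U)|\big)\leq2^{j}.
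\]
\end{lemma}

\begin{proof}
Put $F=f(\mathrm{span}(g_{1},\ldots,g_{d}))$ and $U=\mathrm{span}(g_{1},\ldots,g_{j})$. Then $u(U)$ is the sum over $i\leq j$ of the increments $\Delta_{i}=E[F\mid g_{1},\ldots,g_{i}]-E[F\mid g_{1},\ldots,g_{i-1}]$. Given $g_{1},\ldots,g_{i-1}$, Lemma \ref{lem1} applies to the remaining $l=d-i+1\geq d/2$ vectors. So the conditional mean of $\exp(c\sqrt{d}\,|\Delta_{i}|)$ is at most $2$ when $c$ is small enough. Multiply these bounds.
\end{proof}

In the next theorem the sample is rotation invariant apart from $q$ directions. These directions need not be known to the statistician, and the number of columns of $D$ plays no role.

\begin{theorem}
\label{thmdel}Let $L$ be a fixed $N\times q$ matrix with orthonormal columns, $q\geq1$, whose rows have squared norms at most $\ell/N$. Let $D$ be a random matrix with $N$ rows such that $QD$ has the same distribution as $D$ for every orthogonal $Q$ with $QL=L$. Then, for any tests $\chi_{1},\ldots,\chi_{K}$ and $1\leq s\leq d$,
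\begin{equation}
E\max_{a\leq K}\max_{|S|=s}\left\vert h_{S}(\chi_{a},D)-h_{\emptyset}(\chi_{a},D)\right\vert \leq C\,\frac{s(\ell+q\log N)+\log K}{\sqrt{d}}.\label{del}
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the right side is less than $1$. With $j=s+q+1$ and $C$ large, this gives $j\leq d/2$, $N-j\geq q+1$ and $s\ell\leq N/2$. Let $Q$ be uniform on the group of orthogonal matrices fixing $L$, independently of $D$. We may replace $D$ by $QD$, and $h_{\emptyset}(\chi,QD)=h_{\emptyset}(\chi,D)$. It is therefore enough to bound the expected maximum of
\[
\zeta_{a,S}=|h_{S}(\chi_{a},QD)-h_{\emptyset}(\chi_{a},D)|
\]
when $D$ is fixed and only $Q$ is random.

Fix $a$ and $S$. Put $f(W)=E[\chi_{a}(OD)\mid\ker O=W]$ and define $u$ as in Lemma \ref{lem2}. Let $U_{0}$ be spanned by the coordinate vectors $e_{i}$, $i\in S$, together with a uniform $(q+1)$-dimensional subspace orthogonal to them, drawn independently of $Q$. Put $U=Q^{T}U_{0}$. Given $Q$, the kernel of $O_{S}Q$ is uniform among the $d$-dimensional subspaces containing the vectors $Q^{T}e_{i}$, $i\in S$. Given also this kernel, the rows of $O_{S}Q$ form a uniform orthonormal basis of its complement. Hence
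\begin{equation}
\zeta_{a,S}=\left\vert E[u(U)\mid Q]\right\vert .\label{zeta}
\end{equation}

The subspace $U$ is not uniform, so we bound its density. Let $P_{U}$ be the orthogonal projection on $U$ and let $\Xi=L^{T}P_{U}L$. Two $j$-dimensional subspaces $U,U'$ with the same $\Xi$ are in the same orbit of our group. Indeed, the maps $P_{U}Lx\mapsto P_{U'}Lx$ and $(\Id-P_{U})Lx\mapsto(\Id-P_{U'})Lx$ are isometries, and they extend to an orthogonal map which fixes $L$ and carries $U$ to $U'$. The distribution of $U$ and the uniform distribution are both invariant under the group. Their density ratio is therefore the density ratio of the two distributions of $\Xi$.

We use the matrix beta distribution (Muirhead, 1982, Section 3.3). Put $\gamma=(N-j-q-1)/2$. For a uniform subspace, $\Xi$ has density
\[
z_{1}^{-1}(\det\Xi)^{s/2}\det(\Id-\Xi)^{\gamma},\qquad0\prec\Xi\prec\Id.
\]
Let $\Delta$ be the Gram matrix $L_{S}^{T}L_{S}$, where $L_{S}$ consists of the rows of $L$ in $S$. For our subspace,
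\[
\Xi=L^{T}P_{U_{0}}L=\Delta+(\Id-\Delta)^{1/2}\,\Upsilon\,(\Id-\Delta)^{1/2},
\]
where $\Upsilon$ is independent of $Q$ and has density $z_{0}^{-1}\det(\Id-\Upsilon)^{\gamma}$ on $0\prec\Upsilon\prec\Id$. The normalizing constants satisfy $z_{1}\leq z_{0}$, because $\det\Xi\leq1$. The map $\Upsilon\mapsto\Xi$ has Jacobian $\det(\Id-\Delta)^{(q+1)/2}$, and
\[
\det(\Id-\Xi)=\det(\Id-\Delta)\det(\Id-\Upsilon),\qquad\det\Xi\geq\det(\Id-\Delta)\det\Upsilon.
\]
Since $\mathrm{tr}\,\Delta\leq s\ell/N\leq1/2$, the density ratio is at most
\[
\det(\Id-\Delta)^{-(N-j)/2}(\det\Xi)^{-s/2}\leq\det(\Id-\Delta)^{-N/2}(\det\Upsilon)^{-s/2}\leq e^{s\ell}(\det\Upsilon)^{-s/2}.
\]

Now $\det\Upsilon$ is a product of $q$ independent beta variables with parameters $(q+2-i)/2\geq1$ and $(N-j)/2$, $i=1,\ldots,q$. Each is below $N^{-2}$ with probability at most $1/N$. So the event $\mathcal{G}=\{\det\Upsilon\geq N^{-2q}\}$, which is determined by $U$ and independent of $Q$, has probability at least $1-q/N$. On this event the density ratio is at most $e^{s\ell}N^{qs}$. By (\ref{zeta}), Jensen's inequality and Lemma \ref{lem2},
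\[
E\exp\big(c\sqrt{d}\,(\zeta_{a,S}-q/N)\big)\leq E\exp\big(c\sqrt{d}\,|u(U)|1_{\mathcal{G}}\big)\leq1+e^{s\ell}N^{qs}2^{j}.
\]
There are at most $KN^{s}$ pairs $(a,S)$. Summing over them and using Jensen's inequality again, we find
\[
E\max_{a,S}\zeta_{a,S}\leq\frac{q}{N}+\frac{\log\big(KN^{s}(1+e^{s\ell}N^{qs}2^{j})\big)}{c\sqrt{d}},
\]
which implies (\ref{del}).
\end{proof}

\section{Robust version of a test statistic\label{sec3}}

Theorem \ref{thmdel} concerns the deletion of observations from a clean sample. The following device converts it into a statement about replacement. It is a variant of the monotonization used by Fang et al.\ (2022), Linder et al.\ (2025) and Steinke and Steinke (2025).

\begin{definition}
\label{defR}Let $\mathcal{S}$ be a family of index sets such that every set of at most $2m$ indices is contained in one of them. For $S\in\mathcal{S}$, let $h_{S}$ be a test which does not depend on the observations in $S$. The min-max test associated with this family is
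\[
R(D)=\min_{|A|=m}\ \max_{S\in\mathcal{S},\,S\supset A}h_{S}(D).
\]
\end{definition}

\begin{lemma}
\label{lemR}If $\wt{D}$ differs from $D$ in at most $m$ observations, then
\[
\min_{S\in\mathcal{S}}h_{S}(D)\leq R(\wt{D})\leq\max_{S\in\mathcal{S}}h_{S}(D).
\]
\end{lemma}

\begin{proof}
Let $A_{0}$ be a set of $m$ indices containing the altered ones, so that $h_{S}(\wt{D})=h_{S}(D)$ whenever $S\supset A_{0}$. For the upper bound take $A=A_{0}$. For the lower bound, given $A$, take $S\supset A\cup A_{0}$.
\end{proof}

\begin{theorem}
\label{thmI}Let $T$ be any real, possibly randomized, statistic of $n$ observations, and let $n<N\leq2n$ and $m\geq1$. There is a randomized statistic $T^{\ast}$ of $N$ observations, constructed from $T$, $N$ and $m$ only, with the following property. In model (I), for every $k$, every $\theta$ and every $m$-contamination $\wt{D}$ of a sample of size $N$,
\[
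\sup_{x\in\R}\left\vert \Pr\nolimits_{\theta}\big(T^{\ast}(\wt{D})\leq x\big)-\Pr\nolimits_{\theta}(T\leq x)\right\vert \leq C_{\kappa}\frac{m\log N}{\sqrt{N-n}},
\]
where $T$ is evaluated on a clean sample and $C_{\kappa}$ depends only on $\kappa$. In particular (\ref{main}) holds. The same is true for samples from $\Nor_{k}(\mu,\Sigma)$, with an absolute constant.
\end{theorem}

\begin{proof}
Put $d=\lfloor(N-n)/2\rfloor$. We may assume that the bound is less than $1$, so that $2m\leq d$, $m\leq\kappa N/8$ and $N-d\geq n+2$. Write the sample as $D=(\LL,\mathbb{W})$, where $\LL$ has rows $(1-Y_{i},Y_{i})$ and $\mathbb{W}$ holds the covariates. Then
\[
\mathbb{W}=\LL(\mu_{0},\mu_{1})^{T}+\mathbb{G}\Sigma^{1/2},
\]
with $\mathbb{G}$ a standard normal matrix independent of $\LL$.

\emph{Construction.} Let $S$ be empty or have $2m$ elements. Draw $n$ rows of $\LL$ without replacement from outside $S$, and call the result $\LL^{\ast}$. Independently, form the sketch $O_{S}D$. Suppose that
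\begin{equation}
(O_{S}\LL)^{T}O_{S}\LL\succeq\LL^{\ast T}\LL^{\ast}.\label{succ}
\end{equation}
Then $\LL^{\ast}$ can be completed to a matrix with $N-d$ rows and the same Gram matrix as $O_{S}\LL$, and the two differ by an orthogonal transformation. Hence there is an $n\times(N-d)$ matrix $A$ with orthonormal rows such that $AO_{S}\LL=\LL^{\ast}$. Choose $A$ as a Borel function of $(O_{S}\LL,\LL^{\ast})$ and evaluate $T$ on the synthetic sample $AO_{S}D$. If (\ref{succ}) fails, evaluate $T$ on a fixed sample.

Let $H_{S}(x)$ be the conditional distribution function of the outcome given $D$. It does not involve the observations in $S$. For each $x$, apply Definition \ref{defR} to the $H_{S}(x)$ with $|S|=2m$. Minima and maxima of finitely many distribution functions are distribution functions, and we draw $T^{\ast}$ from the one so obtained. By Lemma \ref{lemR},
\begin{equation}
\left\vert \Pr(T^{\ast}(\wt{D})\leq x)-\Pr(T\leq x)\right\vert \leq|EH_{\emptyset}(x)-\Pr(T\leq x)|+E\max_{|S|=2m}|H_{S}(x)-H_{\emptyset}(x)|,\label{two}
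\end{equation}
and the right side involves clean data only. Both classes have at least $\kappa N/2$ members, except with probability $C_{\kappa}/N$. Call such an $\LL$ balanced.

\emph{The first term.} Let $S=\emptyset$. The rows of $\LL^{\ast}$ are distributed as the responses of a sample of size $n$. Given $(\LL,\LL^{\ast},O)$ satisfying (\ref{succ}), the synthetic covariates are $\LL^{\ast}(\mu_{0},\mu_{1})^{T}+AO\mathbb{G}\Sigma^{1/2}$, and $AO\mathbb{G}$ is standard normal. So the first term is at most the probability that (\ref{succ}) fails. Given a balanced $\LL$, the means of the two sides of (\ref{succ}) differ by $N^{-1}(N-d-n)\LL^{T}\LL\succeq(\kappa d/2)\Id$. Their entries have variance at most $Cd$, by (\ref{var}) and the formula for the hypergeometric variance. By Chebyshev's inequality, the first term is at most $C_{\kappa}/d$.

\emph{The second term.} Condition on a balanced $\LL$. Let $\nu_{S}$ be the distribution of $\LL^{\ast}$ when $S$ is excluded. It is exchangeable, and its number of positive responses is hypergeometric, from a population of size $N-2m$, with variance at least $c_{\kappa}d$.

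Consider two such hypergeometric distributions whose populations differ by one positive response. Their likelihood ratio is monotone, so their total variation distance is the largest difference between their distribution functions. They can be coupled so that the difference of the two counts is $0$ or $1$, and so this distance is at most the largest atom. For a log-concave distribution on the integers the largest atom is at most $C/\sqrt{\Var}$ (Bobkov et al., 2022). Therefore any two $\nu_{S}$ with $|S|=2m$ are within $C_{\kappa}m/\sqrt{d}$ in total variation. As $\nu_{\emptyset}$ is their average, each of them is this close to $\nu_{\emptyset}$.

If $\nu_{S}$ is replaced by $\nu_{\emptyset}$ in the construction, $H_{S}(x)$ becomes $h_{S}(\chi,D)$ for a single test $\chi$, which depends only on $x$ and $\LL$. Theorem \ref{thmdel} applies to this test, with $L$ obtained by normalizing the columns of $\LL$, $q=2$, $\ell=2/\kappa$ and $s=2m$. So the second term of (\ref{two}) is at most $C_{\kappa}m\log N/\sqrt{d}$.

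Inequality (\ref{main}) is the case in which $T$ is the decision of $\varphi$. For a single normal sample, take $\LL$ and $\LL^{\ast}$ to be columns of ones; then $q=\ell=1$ and the hypergeometric step is not needed.
\end{proof}

\begin{remark}
If $m=o(\sqrt{n}/\log n)$, the bound tends to zero with $N-n=o(n)$. Every power function attainable with $n$ clean observations is then attainable, in the limit, with $(1+o(1))n$ contaminated ones. This applies to sparse alternatives, to $k$ proportional to or larger than $n$, and to problems whose optimal test is unknown. Since $T$ is any real statistic, it may also be a $p$-value or a confidence bound.
\end{remark}

The same argument gives privacy. A test $\psi$ is $\varepsilon$-differentially private if a change in one observation multiplies $\psi$ and $1-\psi$ by at most $e^{\varepsilon}$.

\begin{corollary}
In the models of Theorem \ref{thmI}, let $\varepsilon_{n}\sqrt{n}/\log n\rightarrow\infty$. For any tests $\varphi_{n}$ there are $\varepsilon_{n}$-differentially private tests $\psi_{n}$, based on $(1+o(1))n$ observations, such that $E_{\theta}\psi_{n}-E_{\theta}\varphi_{n}\rightarrow0$ uniformly in $k$ and $\theta$.
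\end{corollary}

\begin{proof}
Let $h_{S}$ be the rejection probability of $\varphi_{n}$ on the synthetic sample above, and define $R_{j}$ as in Definition \ref{defR} but with $|A|=j$. If $D'$ differs from $D$ only in observation $i$, enlarging $A$ so that it contains $i$ shows that $R_{j+1}(D')\leq R_{j}(D)$. So $\overline{R}=m^{-1}\sum_{j=1}^{m}R_{j}$ changes by at most $1/m$. It also lies between $\min_{S}h_{S}$ and $\max_{S}h_{S}$. The test $\eta+(1-2\eta)\overline{R}$ is therefore $1/(m\eta)$-differentially private, and its power function is within $\eta+C_{\kappa}m\log N/\sqrt{N-n}$ of that of $\varphi_{n}$. Choose $\eta\rightarrow0$ and $m=o(\sqrt{n}/\log n)$ with $m\eta\varepsilon_{n}\geq1$, and $N-n=\lceil m\sqrt{n}\log n\rceil$.
\end{proof}

\section{Robustness Analysis for Marginally Normal Covariates\label{sec4}}

In model (II) a sketch cannot be turned back into an exact sample. We shall see that two suitably chosen sketches nevertheless serve as well as the original sample in every testing problem. The first two subsections supply the normal approximations needed for this, and the third applies Theorem \ref{thmdel}.

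Assume that $k\log n/n\rightarrow0$ and $m\log n/\sqrt{n}\rightarrow0$, with $k,m\geq1$. Fix $0<\delta\leq1$ and put
\[
d=\lceil m\sqrt{n}\log n\rceil,\qquad n_{1}=\lceil\delta n\rceil,\qquad n_{2}=\lceil(1+8\delta)n\rceil.
\]
Then $d=o(n)$ and $m\log n/\sqrt{d}\rightarrow0$. The sample is divided into two blocks of sizes $N_{i}=n_{i}+d$, so that $N=(1+9\delta+o(1))n$. Constants may now depend on $B$ and $\delta$. Limits are taken along arbitrary sequences of parameters, and are thus uniform in $\theta$. Unless stated otherwise, remainders are measured in the Euclidean norm for vectors and in the operator norm for matrices.

\subsection{An estimator computed from two sketches}

Let $\Gamma=EXX^{T}$ and let $e_{0}$ be the coordinate vector of the intercept. The linear predictor has mean $t=e_{0}^{T}\Gamma\beta$ and variance $v=\beta^{T}\Gamma\beta-t^{2}$. Put $f(t,v)=E\pi(t+\sqrt{v}\,g)$, with $g$ standard normal, and $a=\partial f/\partial t$. Both are smooth up to $v=0$. By Gaussian integration by parts (Brillinger, 1982), the coefficient of the population least squares regression of $Y$ on $X$, and the Fisher information matrix, are
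\begin{align}
c(\beta;\Gamma)  &  =f\,e_{0}+a\,(\beta-te_{0}),\label{cb}\\
I_{F}(\beta;\Gamma)  &  =a\,\Gamma+\frac{\partial a}{\partial t}\,(uz^{T}+zu^{T})+\frac{\partial^{2}a}{\partial t^{2}}\,uu^{T},\label{IF}
\end{align}
where $z=\Gamma e_{0}$ and $u=\Gamma\beta-tz$. The derivative of $c$ with respect to $\beta$ is $\Gamma^{-1}I_{F}$.

We invert (\ref{cb}), as in the moment method of Chen et al.\ (2024). The variable $X^{T}c$ has mean $f$ and variance $a^{2}v$. The map $(t,\sqrt{v})\mapsto(f,a\sqrt{v})$ is the gradient of $E\log(1+e^{t+\sqrt{v}g})$, whose Hessian is positive definite. So $(t,v)\mapsto(f,a^{2}v)$ is injective, with nonsingular Jacobian for $v>0$. At $v=0$ the Jacobian determinant is $a^{3}>0$. Hence there are compactly supported $C^{1}$ functions $g_{0},g_{1}$ on $\R^{2}$ such that $g_{0}(f,a^{2}v)=t-f/a$ and $g_{1}(f,a^{2}v)=1/a$ whenever $t^{2}+v\leq(B+1)^{2}$. Define
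\[
\Psi(c;\Gamma,\omega)=g_{0}(w)e_{0}+g_{1}(w)c,\qquad w=\left(e_{0}^{T}\Gamma c,\ c^{T}\Gamma c-(e_{0}^{T}\Gamma c)^{2}-\omega\right).
\]
Then $\Psi(c(\beta;\Gamma);\Gamma,0)=\beta$ whenever $\beta^{T}\Gamma\beta\leq(B+1)^{2}$.

All our constructions are equivariant under affine transformations of the covariates. In analysing them we may thus take $\Gamma=\Id$. We then write $I_{F}=I_{F}(\beta;\Id)$, and by (\ref{IF}) and compactness $c_{B}\Id\preceq I_{F}\preceq\Id/4$ for some $c_{B}>0$. The maps $c$, $I_{F}$ and $\Psi$ are Lipschitz on bounded sets, with constants that do not depend on $k$. Quantities left undefined by a singular matrix are set equal to zero.

For either block, let $\XX$ be the design matrix and $y$ the vector of responses. Put $\XX'=O\XX$, let $n'$ be the squared norm of its first column, and put $\wh{\Gamma}=\XX'^{T}\XX'/n'$. By (\ref{var}), $n'=n_{i}+o_{P}(\sqrt{n})$. The other columns of $\XX'$ are standard normal and independent of the first. So $\wh{\Gamma}-\Id=O_{P}(\sqrt{k/n})$, and its restriction to a fixed subspace of bounded dimension is $O_{P}(n^{-1/2})$.

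The first sketch is that of $D_{1}=(\XX,y)$. Let $\wh{c}_{1}$ be the least squares coefficient of $Oy$ on $\XX'$, and define the pilot estimator $b=\Psi(\wh{c}_{1};\wh{\Gamma},0)$. The population residual $Y-X^{T}c(\beta;\Id)$ is orthogonal to $X$ and has a bounded fourth moment. By (\ref{var}), each coordinate of $\XX^{T}O^{T}O(y-\XX c(\beta;\Id))$ therefore has second moment $O(n)$. It follows that
\begin{equation}
|b-\beta|=O_{P}(\sqrt{k/n}).\label{pilot}
\end{equation}
The second sketch is that of $D_{2}(b)=(\XX,y-\pi(\XX b))$, formed from the second block with an independent $O$. From now on $\XX$, $\XX'$, $n'$ and $\wh{\Gamma}$ refer to the second block.

\begin{theorem}
\label{thmZ}There is a randomized estimator $Z$, computed from $b$ and $OD_{2}(b)$, whose conditional distribution given $(b,\XX')$ is within $o_{P}(1)$ in total variation of
\[
\Nor(\beta,V^{-1}),\qquad V=\frac{n'}{1+\delta}\,I_{F}(b;\wh{\Gamma}).
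\]
\end{theorem}

\begin{proof}
By (\ref{pilot}) we may regard $b$ as nonrandom, with $|b-\beta|\rightarrow0$. Let $\wh{\gamma}$ be the least squares coefficient of $O(y-\pi(\XX b))$ on $\XX'$, and $\wh{\tau}^{2}$ the residual sum of squares divided by $n_{2}-k-1$. Put
\[
\wh{c}=c(b;\wh{\Gamma})+\wh{\gamma},\qquad\wh{\beta}=\Psi(\wh{c};\wh{\Gamma},k\wh{\tau}^{2}/n').
\]
Let $H=\mathrm{span}(e_{0},\beta,b)$. Use an orthonormal basis of $\R^{k+1}$ which begins with $e_{0}$ and the rest of a basis of $H$, and split $\XX=(\XX_{H},\XX_{\perp})$ accordingly. Then $\XX_{\perp}$ is standard normal and independent of $(\XX_{H},y)$. Consequently $O\XX_{\perp}$ is standard normal and independent of $(O,\XX_{H},y)$.

\emph{Step 1: the least squares coefficient.} Put $\gamma=c(\beta;\Id)-c(b;\Id)$ and $\epsilon=y-\pi(\XX b)-\XX\gamma$. An entry of $\epsilon$ has the form $Y-\pi(X^{T}\beta)+\zeta$, where $\zeta$ is a function of $X_{H}$ with $E\zeta X=0$ and $E\zeta^{4}\rightarrow0$. Its variance is $\tau^{2}=a+o(1)$. The Gram--Schmidt process gives $\XX'=\sqrt{n'}\,\UU G$, where $\UU=(\UU_{H},\UU_{\perp})$ has orthonormal columns, $G$ is upper triangular and $G^{T}G=\wh{\Gamma}$. We claim that, on an enlarged probability space,
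\begin{equation}
\sqrt{n'}\,G(\wh{\gamma}-\gamma)=\UU^{T}O\epsilon=\xi+o_{P}(1),\qquad\wh{\tau}^{2}=\tau^{2}+O_{P}(n^{-1/2}),\label{xi}
\end{equation}
where $\xi$ is $\Nor(0,\Lambda)$ and independent of $\XX'$. Here $\Lambda$ equals $I_{F}$ on $H$ and $\tau^{2}\Id$ on $H^{\perp}$.

By (\ref{var}), $d=o(n)$ and the properties of $\zeta$,
\[
\UU_{H}^{T}O\epsilon=N_{2}^{-1/2}\,\XX_{H}^{T}(y-\pi(\XX\beta))+o_{P}(1).
\]
This vector has at most three coordinates. Apply Lyapunov's theorem given $(\XX,O)$, and then average. The conditional distribution of $\UU_{H}^{T}O\epsilon$ given $\XX'$ is thus within $o_{P}(1)$, in the Prokhorov metric, of the required normal distribution. Coupling the two gives the component $\xi_{H}$.

Let $\epsilon^{\ast}$ be the part of $O\epsilon$ orthogonal to the columns of $\UU_{H}$. The distribution of $O(\XX_{H},\epsilon)$ is invariant under rotations of $\R^{n_{2}}$. So, given $\XX'$, $\UU_{H}^{T}O\epsilon$ and $|\epsilon^{\ast}|$, the direction of $\epsilon^{\ast}$ is uniform. We may write $\epsilon^{\ast}=|\epsilon^{\ast}|\,g/|g|$, with $g$ conditionally standard normal in the complement of the columns of $\UU_{H}$. By (\ref{var}), $|\epsilon^{\ast}|^{2}=n_{2}\tau^{2}+O_{P}(\sqrt{n})$, whence $|\epsilon^{\ast}|/|g|=\tau+O_{P}(n^{-1/2})$. Thus
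\[
\UU_{\perp}^{T}O\epsilon=\tau\,\UU_{\perp}^{T}g+O_{P}(\sqrt{k/n}),
\]
and we take $\xi_{\perp}=\tau\,\UU_{\perp}^{T}g$. The residual sum of squares is $|\epsilon^{\ast}|^{2}/|g|^{2}$ times a $\chi_{n_{2}-k-1}^{2}$ variable. This proves (\ref{xi}).

\emph{Step 2: linearization of $\wh{\beta}$.} For an argument in $H$, the function (\ref{cb}) depends smoothly on that argument and on the restriction of $\Gamma$ to $H$. Taking a mixed second difference,
\[
c(\beta;\wh{\Gamma})-c(b;\wh{\Gamma})-\gamma=O_{P}(|\beta-b|\,n^{-1/2}).
\]
With $c^{\ast}=c(\beta;\wh{\Gamma})$, it follows that $\sqrt{n'}\,G(\wh{c}-c^{\ast})=\xi+o_{P}(1)$. In particular, $e_{0}^{T}\wh{\Gamma}(\wh{c}-c^{\ast})$ and $c^{\ast T}\wh{\Gamma}(\wh{c}-c^{\ast})$ are $O_{P}(n^{-1/2})$. Since $|\xi|^{2}=k\tau^{2}+O_{P}(\sqrt{k})$, we also have
\[
(\wh{c}-c^{\ast})^{T}\wh{\Gamma}(\wh{c}-c^{\ast})-k\wh{\tau}^{2}/n'=O_{P}\big(\sqrt{k}/n+kn^{-3/2}\big)=o_{P}(n^{-1/2}).
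\]
So the argument $\wh{w}$ of $g_{0}$ and $g_{1}$ in $\wh{\beta}$ differs from its value at $(c^{\ast};\wh{\Gamma},0)$ by a term which is linear in $\wh{c}-c^{\ast}$ and of order $n^{-1/2}$, plus $o_{P}(n^{-1/2})$. The product of the increments of $g_{1}$ and of $c$ is $O_{P}(n^{-1/2}\sqrt{k/n})$. Put $J=I_{F}(\beta;\wh{\Gamma})$. The derivative of $\Psi(\cdot\,;\wh{\Gamma},0)$ at $c^{\ast}$ is $J^{-1}\wh{\Gamma}$, and therefore
\begin{equation}
\sqrt{n'}\,(\wh{\beta}-\beta)=J^{-1}G^{T}\xi+o_{P}(1).\label{linb}
\end{equation}
Given $\XX'$, the leading term is normal with covariance $\Omega=J^{-1}G^{T}\Lambda GJ^{-1}$.

\emph{Step 3: adding noise.} We have $G^{T}\Lambda G=\tau^{2}\wh{\Gamma}+G^{T}(\Lambda-\tau^{2}\Id)G$. The last term has rank at most three. It involves only the rows of $G$ belonging to $H$, and these differ from the rows of $\Id$ by $o_{P}(1)$. Hence $\Omega=I_{F}^{-1}+o_{P}(1)$. Let $a_{\ast}$ and $a_{b}$ be the values of $a$ at $(\beta,\wh{\Gamma})$ and $(b,\wh{\Gamma})$. By (\ref{IF}), the matrices $\Omega-\tau^{2}a_{\ast}^{-2}\wh{\Gamma}^{-1}$ and $I_{F}(b;\wh{\Gamma})^{-1}-a_{b}^{-1}\wh{\Gamma}^{-1}$ have bounded rank. Thus
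\[
\Omega-I_{F}(b;\wh{\Gamma})^{-1}-(\tau^{2}a_{\ast}^{-2}-a_{b}^{-1})\wh{\Gamma}^{-1}
\]
has bounded rank and is $o_{P}(1)$, so it is also $o_{P}(1)$ in the Frobenius norm. Moreover $\wh{\tau}^{2}g_{1}(\wh{w})^{2}=\tau^{2}a_{\ast}^{-2}+O_{P}(n^{-1/2})$ and $k=o(n)$. The observable matrix
\[
\wh{\Omega}=I_{F}(b;\wh{\Gamma})^{-1}+\big(\wh{\tau}^{2}g_{1}(\wh{w})^{2}-a_{b}^{-1}\big)\wh{\Gamma}^{-1}
\]
is therefore within $o_{P}(1)$ of $\Omega$ in the Frobenius norm.

Let $Z$ be $\wh{\beta}$ plus a centred normal vector with covariance $V^{-1}-\wh{\Omega}/n'$, or simply $\wh{\beta}$ if this matrix is not positive definite. Note that $n'V^{-1}-\wh{\Omega}=\delta I_{F}^{-1}+o_{P}(1)$. Let $Z^{\circ}$ be $\beta+J^{-1}G^{T}\xi/\sqrt{n'}$ plus a centred normal vector with covariance $V^{-1}-\Omega/n'$. Outside an event determined by $\XX'$ and of vanishing probability, $Z^{\circ}$ is well defined and is $\Nor(\beta,V^{-1})$ given $\XX'$. Condition on everything except the added noise. Then $\sqrt{n'}Z$ and $\sqrt{n'}Z^{\circ}$ are normal, and their means differ by $o_{P}(1)$ because of (\ref{linb}). Their covariances are bounded below and differ by $o_{P}(1)$ in the Frobenius norm. Their total variation distance is thus $o_{P}(1)$, and the result follows by averaging.
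\end{proof}

\subsection{Comparison of binary and normal responses}

The next lemma replaces each binary response by a normal one with slightly larger information. The error does not grow with $n$. The replacement is done one observation at a time, as in the comparison of channels by K\"{o}rner and Marton (1977), and uses an unbiased estimator obtained by randomizing a series (compare Rhee and Glynn, 2015).

\begin{lemma}
\label{lemcomp}For all $\delta,\delta',\eta\in(0,1]$ there exist $\rho>0$ and a nonnegative random variable $\sigma$, with exponential tail and $E\sigma\leq\delta'$, for which the following holds. Let $s_{1},\ldots,s_{n}$ be real numbers and let $(F,t_{1},\ldots,t_{n})$ be any random vector with $F\in\{-1,1\}$ and $|t_{i}|\leq\rho$. Put $T_{i}=(1+\delta)\pi'(s_{i})+\sigma_{i}$, where the $\sigma_{i}$ are copies of $\sigma$, independent of each other and of this vector. Given all these variables, let $Y_{i}\sim Ber(\pi(s_{i}+t_{i}))$ and $U_{i}\sim\Nor(t_{i},1/T_{i})$ be independent. Then
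\[
\sup_{\varphi}E[F\varphi(Y_{1},\ldots,Y_{n})]\leq\sup_{\psi}E[F\psi(T_{1},U_{1},\ldots,T_{n},U_{n})]+\eta,
\]
the suprema being over all tests.
\end{lemma}

\begin{proof}
Each supremum is the mean of the positive part of the posterior mean of $F$. The function $\Phi(x)=(x+\sqrt{x^{2}+\eta^{2}})/2$ exceeds the positive part of $x$ by between $0$ and $\eta/2$, and $\log\Phi''$ is Lipschitz with constant $\lambda=3/(2\eta)$. It suffices to show that replacing one $Y_{i}$ by $(T_{i},U_{i})$ does not decrease the mean of $\Phi$ of the posterior mean. Condition on the other $n-1$ observations, of whichever kind, and drop the index $i$. We must show that, for every distribution of $(F,t)$ with $|t|\leq\rho$,
\begin{equation}
E\Phi(p+\Delta_{1})\leq E\Phi(p+\Delta_{2}),\label{gain}
\end{equation}
where $p=EF$, $\Delta_{1}=E[F\mid Y]-p$ and $\Delta_{2}=E[F\mid T,U]-p$. Put $w=\pi'(s)$ and $\gamma=\Cov(F,\pi(s+t))$.

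The logarithms of $\pi$, $1-\pi$ and $\pi'$ are Lipschitz with constant $1$. So $|\Delta_{1}|\leq e^{2\rho}-1$ and $E\Delta_{1}^{2}=\gamma^{2}/\Var(Y)\leq e^{\rho}\gamma^{2}/w$. For small $\rho$, Taylor's formula gives
\begin{equation}
E\Phi(p+\Delta_{1})-\Phi(p)\leq\tfrac{1}{2}\Phi''(p)\,(1+\delta/4)\,\gamma^{2}/w.\label{g1}
\end{equation}

For complex $z$ with $|z|\leq1$,
\[
|\pi(s+z)-\pi(s)|=\frac{w\,|e^{z}-1|}{|1-\pi(s)+\pi(s)e^{z}|}\leq\frac{w(e-1)}{e^{-1}\cos1}\leq9w.
\]
Hence $\pi(s+t)-\pi(s)=wt+\sum_{j\geq2}c_{j}t^{j}$ with $|c_{j}|\leq9w$. For a large constant $K$, let $\nu$ take the value $j\geq2$ with probability $K^{-3j/5}$, and the value $0$ otherwise. Put $\sigma=K\nu$, so that $E\sigma=O(K^{-1/5})$. By sufficiency, observing $(T,U)$ is equivalent to observing $\nu$ and independent normal variables $V_{0},V_{1},\ldots,V_{\nu}$ with mean $t$, where $V_{0}$ has variance $1/((1+\delta)w)$ and the others have variance $1/K$. The statistic
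\[
W=wV_{0}+W',\qquad W'=1_{\{\nu\geq2\}}\,c_{\nu}K^{3\nu/5}\,V_{1}\cdots V_{\nu},
\]
is unbiased for $\pi(s+t)-\pi(s)$. If $\rho^{2}\leq1/K$, then $EV_{1}^{2}\leq2/K$ and $EV_{1}^{4}\leq10/K^{2}$ for each $t$. Therefore
\[
EW'^{2}\leq(9w)^{2}\sum_{j\geq2}(2K^{-2/5})^{j},\qquad EW'^{4}\leq(9w)^{4}\sum_{j\geq2}(10K^{-1/5})^{j}.
\]
We can thus fix $K$ so that $E\sigma\leq\delta'$, $EW^{2}\leq w/(1+\delta/2)$ and $EW^{4}\leq Cw^{2}$, uniformly in $s$.

The distribution of $(T,U)$ given $t$ is within $\rho E\sqrt{T}\leq2\rho$, in total variation, of its distribution for $t=0$. So $E|\Delta_{2}|=\Cov(F,\mathrm{sign}\,\Delta_{2})\leq C\rho$. As $|\Delta_{2}|\leq2$, the Cauchy--Schwarz inequality gives, for small $\rho$,
\[
E\big[W^{2}e^{\lambda|\Delta_{2}|}\big]\leq\frac{w}{1+\delta/2}+C_{\eta}w\sqrt{\rho}\leq\frac{w}{1+\delta/4}.
\]
By unbiasedness, $\gamma=E[\Delta_{2}W]$, and so $\gamma^{2}\leq E[\Delta_{2}^{2}e^{-\lambda|\Delta_{2}|}]\,E[W^{2}e^{\lambda|\Delta_{2}|}]$. Taylor's formula now gives
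\[
E\Phi(p+\Delta_{2})-\Phi(p)\geq\tfrac{1}{2}\Phi''(p)\,E\big[\Delta_{2}^{2}e^{-\lambda|\Delta_{2}|}\big]\geq\tfrac{1}{2}\Phi''(p)\,(1+\delta/4)\,\gamma^{2}/w.
\]
Together with (\ref{g1}), this proves (\ref{gain}).
\end{proof}

\subsection{Level and power under contamination}

\begin{theorem}
\label{thmII}In model (II), suppose that $k=o(n/\log n)$ and $m=o(\sqrt{n}/\log n)$. For any tests $\varphi_{n}$ based on $n$ observations there are tests $\psi_{n}$, based on $N=(1+o(1))n$ observations, such that
\[
E_{\theta}\psi_{n}(\wt{D})-E_{\theta}\varphi_{n}\longrightarrow0
\]
uniformly in $\theta=(\beta,\mu,\Sigma)$ and over all $m$-contaminations $\wt{D}$.
\end{theorem}

\begin{proof}
We prove the assertion with $N=(1+9\delta+o(1))n$ for every fixed $\delta$. The theorem follows on letting $\delta$ decrease slowly.

\emph{Step 1: a test of the sketches with the same power function.} We show that there are tests $\chi_{n}$ with
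\begin{equation}
\sup_{\theta}\left\vert E_{\theta}\chi_{n}(b,OD_{2}(b))-E_{\theta}\varphi_{n}\right\vert \rightarrow0.\label{same}
\end{equation}
Let $\Pi$ be a signed measure of total variation $1$ on finitely many parameter values. Draw $\theta$ from $|\Pi|$ and let $F$ be the sign of $\Pi(\{\theta\})$. All remainders below are uniform in $\theta$, and hence in $\Pi$.

With probability tending to one, $n'\geq n$. As in the proof of Theorem \ref{thmI}, there is then an $n\times n_{2}$ matrix $A$ with orthonormal rows which depends only on the first column of $\XX'$ and maps it to a column of ones. The rows $X_{i}^{\ast}$ of $\XX^{\ast}=A\XX'$ form an exact sample of covariates, independent of $b$ given $\theta$. Attach to them responses $y^{\ast}$ drawn from (\ref{logit}). Then
\[
\int E_{\theta}\varphi_{n}\,d\Pi=E[F\varphi_{n}(\XX^{\ast},y^{\ast})]+o(1).
\]

Fix $\eta$ and take $\rho$ and $\sigma$ from Lemma \ref{lemcomp}, with $\delta'=\delta c_{B}$. Put $s_{i}=X_{i}^{\ast T}b$ and $t_{i}=X_{i}^{\ast T}(\beta-b)$. By (\ref{pilot}), $\max_{i}|t_{i}|=O_{P}(\sqrt{k\log n/n})$. Conditioning on the event $\max_{i}|t_{i}|\leq\rho$ therefore changes the mean of any bounded variable by $o(1)$. Apply the lemma given this event and $(b,\XX')$. Writing $T$ and $U$ for the vectors of the $T_{i}$ and $U_{i}$, we obtain
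\[
\int E_{\theta}\varphi_{n}\,d\Pi\leq\sup_{\psi}E[F\psi(b,\XX',T,U)]+\eta+o(1).
\]

We have $\max_{i}\sigma_{i}=O_{P}(\log n)$ and $\sum_{i}\sigma_{i}^{2}=O_{P}(n)$. Use Bernstein's inequality, given $b$ and the $\sigma_{i}$, on a $1/4$-net of the unit sphere with at most $9^{k+1}$ points. Since $k\log n=o(n)$, this yields
\[
\frac{1}{n}\sum_{i=1}^{n}T_{i}X_{i}^{\ast}X_{i}^{\ast T}=(1+\delta)I_{F}+(E\sigma)\Id+o_{P}(1).
\]
The leading terms are at most $(1+2\delta)I_{F}$. On the other hand, $V\succeq n(1+3\delta)I_{F}$ with probability tending to one. So $\sum_{i}T_{i}X_{i}^{\ast}X_{i}^{\ast T}\preceq V$ with probability tending to one, and then
\[
\mathrm{diag}(1/T_{i})-\XX^{\ast}V^{-1}\XX^{\ast T}\succeq0.
\]
Add to $\XX^{\ast}(Z-b)$ a centred normal vector with this covariance. If $Z$ were exactly $\Nor(\beta,V^{-1})$, the sum would have the conditional distribution of $U$. This operation does not use $\theta$, and so Theorem \ref{thmZ} gives
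\begin{equation}
\int E_{\theta}\varphi_{n}\,d\Pi\leq\sup_{\chi}\int E_{\theta}\chi(b,OD_{2}(b))\,d\Pi+\eta_{n},\label{dual}
\end{equation}
where $\eta_{n}$ does not depend on $\Pi$. As $\eta$ was arbitrary, we may take $\eta_{n}\rightarrow0$.

The rest is the usual duality for comparing experiments (Torgersen, 1991). On a finite set of parameters, the power functions of the tests $\chi$ form a compact convex set. By (\ref{dual}) and the minimax theorem, one of them is within $\eta_{n}$ of $E_{\theta}\varphi_{n}$ on that set. The distributions of $(b,OD_{2}(b))$ are mutually absolutely continuous, because those of the sample are. So the set of tests is weak-$\ast$ compact, and $E_{\theta}\chi$ is continuous on it for each $\theta$. The finite intersection property gives one test that serves all $\theta$, which proves (\ref{same}).

\emph{Step 2: stability.} For subsets $S_{1}$ and $S_{2}$ of the two blocks, put
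\[
h_{S_{1},S_{2}}(D)=E\big[\chi_{n}\big(b,O_{S_{2}}D_{2}(b)\big)\mid D\big],
\]
where $b$ is now computed from $O_{S_{1}}D_{1}$. Let $\psi_{n}$ be the min-max test associated with the sets $S_{1}\cup S_{2}$, $|S_{1}|=|S_{2}|=2m$. By Lemma \ref{lemR} and (\ref{same}), it remains to prove that
\begin{equation}
E\max_{S_{1},S_{2}}|h_{S_{1},S_{2}}-h_{\emptyset,S_{2}}|+E\max_{S_{2}}|h_{\emptyset,S_{2}}-h_{\emptyset,\emptyset}|\rightarrow0.\label{stab}
\end{equation}

Fix any vector $b$, let $H=\mathrm{span}(e_{0},\beta,b)$, and condition on $(\XX_{H},y)$ in the second block. Let $L$ be an orthonormal basis for the columns of $(\XX_{H},y-\pi(\XX b))$, so that $q\leq4$. The remaining part $\XX_{\perp}$ of $D_{2}(b)$ is standard normal. Hence $D_{2}(b)$ has the invariance required in Theorem \ref{thmdel}. The second moment matrix of $(X_{H},Y-\pi(X^{T}b))$ has eigenvalues bounded below, because its last coordinate is bounded and $E\Var(Y\mid X)\geq c_{B}$. With probability tending to one, uniformly in $b$, the same is true of the sample second moment matrix, and all rows have squared norm at most $C\log n$. On this event $\ell\leq C\log n$. The same reasoning applies to $D_{1}$, with $H=\mathrm{span}(e_{0},\beta)$.

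For the first term of (\ref{stab}), condition also on the second block. Each $S_{2}$ then defines a test of the sketch of $D_{1}$, and Theorem \ref{thmdel} applies with $s=2m$ and $K\leq N^{2m}$. For the second term, move the average over the pilot outside the maximum, which can only increase it. Since $b$ is independent of the second block, Theorem \ref{thmdel} applies given $b$, with $K=1$. Both terms are at most $Cm\log n/\sqrt{d}+o(1)$, which tends to zero.
\end{proof}

Step 2 holds for any tests $\chi_{n}$ of the sketches. For the linear hypothesis (\ref{lin}) there is an explicit choice, namely the Wald-type test which rejects when
\[
(M^{T}Z-m_{0})^{T}(M^{T}V^{-1}M)^{-1}(M^{T}Z-m_{0})>\chi_{r,\alpha}^{2},
\]
where $\chi_{r,\alpha}^{2}$ is the upper $\alpha$ point of the chi-square distribution with $r$ degrees of freedom.

\begin{corollary}
Under the conditions of Theorem \ref{thmII}, the min-max version of this Wald-type test uses $(1+9\delta+o(1))n$ observations. Under $H_{0}$ it rejects with probability $\alpha+o(1)$. Under any alternative it rejects with probability at least $\Pr(\chi_{r}^{2}(\lambda)>\chi_{r,\alpha}^{2})-o(1)$, where the non-centrality parameter is
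\[
\lambda=n\,(M^{T}\beta-m_{0})^{T}\big(M^{T}I_{F}(\beta;\Gamma)^{-1}M\big)^{-1}(M^{T}\beta-m_{0}).
\]
Both statements are uniform in $r\leq k+1$, $M$, $m_{0}$, $\theta$ and the $m$-contamination.
\end{corollary}

\begin{proof}
By Lemma \ref{lemR} and (\ref{stab}), it is enough to consider the Wald-type test itself on clean data. By Theorem \ref{thmZ}, its statistic is conditionally within $o_{P}(1)$, in total variation, of a non-central chi-square variable. The non-centrality parameter is zero under $H_{0}$. It is at least $\lambda$ when $V\succeq nI_{F}(\beta;\Gamma)$, an event whose probability tends to one.
\end{proof}

\subsection{The number of outliers}

\begin{theorem}
\label{thmlow}Let $\varepsilon>0$, $m\geq\varepsilon\sqrt{n}$ and $N\leq2n$. In either model, with $k=1$, let $\varphi_{n}$ be the classical Wald test of $\beta_{1}=0$ at level $\alpha\in(0,1)$. For any tests $\psi_{n}$ based on $N$ observations, the supremum of $|E_{\theta}\psi_{n}(\wt{D})-E_{\theta}\varphi_{n}|$ over $\theta$ and over $m$-contaminations stays bounded away from zero as $n\rightarrow\infty$.
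\end{theorem}

\begin{proof}
Under $\theta_{0}$, let $Y$ be a fair coin independent of a standard normal covariate. Define $\theta_{n}$ by changing $\mu_{1}$ to $\varepsilon/\sqrt{n}$ in model (I), or $\beta_{1}$ to $\varepsilon/\sqrt{n}$ in model (II). The two distributions of one observation are within $\varepsilon/(4\sqrt{n})$ in total variation. The two samples can thus be coupled so that the number of differing observations is binomial with mean at most $\varepsilon\sqrt{n}/2$. With probability tending to one, the sample from $\theta_{n}$ is an $m$-contamination of the sample from $\theta_{0}$. Up to $o(1)$, the same rejection probability of $\psi_{n}$ would have to approximate both $E_{\theta_{0}}\varphi_{n}$ and $E_{\theta_{n}}\varphi_{n}$. These tend to $\alpha$ and to $\Pr(\chi_{1}^{2}(\varepsilon^{2}/4)>\chi_{1,\alpha}^{2})>\alpha$, respectively.
\end{proof}

\begin{remark}
Some condition on the covariates is necessary. Suppose that the only covariate is an indicator which equals $1$ with probability $A/n$. For large $A$, the hypothesis $\beta_{1}=0$ can be tested against $\beta_{1}=1$ with small errors. Yet, with probability close to one, a bounded number of replacements removes all the information about $\beta_{1}$.
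\end{remark}

\section{Concluding Remarks\label{sec5}}

With normal covariates and $o(\sqrt{n}/\log n)$ outliers, there is no asymptotic conflict between robustness and power. A test may be chosen for its behaviour on clean data and protected afterwards, whatever the hypothesis and whatever its influence function.

Four questions remain open. We do not know whether the factor $\log n$ between Theorem \ref{thmlow} and Theorems \ref{thmI} and \ref{thmII} can be removed, or whether the restriction on $k$ in model (II) is needed. The proofs use rotation invariance, so other covariate distributions will require a different argument. Finally, the min-max test ranges over exponentially many subsets, and it would be useful to know which tests have robust versions that can be computed quickly.

\end{document}
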